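# HIGH DIMENSIONAL REGRESSION WITH ERROR CORRUPTED FEATURES WHEN ONLY THE ERROR COVARIANCE IS KNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A linear regression can be corrected for measurement error using the error covariance alone. Consistent corrections of nonlinear regressions use the whole error distribution, which is usually taken to be normal. We determine what the covariance alone can achieve. For every sparse single index model with a known response family and a bounded linear predictor, the minimax risk equals, up to constants, the best bias–variance compromise in estimating the linear predictor from one response. A one-pass algorithm attains this risk. Logistic and probit coefficients cannot be estimated consistently. Poisson coefficients can, under fourth moment conditions, and they attain the linear model rate $\delta=\{k\log(ep/k)/n\}^{1/2}$ once the mean counts exceed $\log(1/\delta)/2$. For counts of smaller order, no polynomial rate is possible, and we find the exact exponent. The obstruction persists when the errors are independent of the features and share any finite number of moments with the normal law. In fixed dimension, the minimax rate is then $n^{-\Theta(1/\log\log\log n)}$.

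*Key words and phrases:* Convex duality, measurement error, minimax rate, Poisson regression, sparsity, unknown error distribution.

## 1. Introduction

A feature obtained by averaging a few sensors over a region differs from the regional value that drives the outcome. One can often assess the size of this error, but rarely its distribution. Errors in precipitation, for example, may be skewed and may grow with the true level. Motivated by such data, Jiang and Ma (2022) studied Poisson regression with $p$ features, of which $k$ are active, when only $W=X+U$ is observed and $U\sim N(0,\Omega)$. They obtained an $l_2$ error bound of order $\sqrt k\{\log(p)/n\}^{1/4}$. They examined non-normal errors by simulation, and called for a treatment of other regression models and error structures.

Their correction divides $\exp(\beta^{\mathrm T}W)$ by the normal moment generating function, so it is generally biased under other error laws. The linear model has no such weakness, because its correction involves only $\Omega$. We ask which nonlinear regressions can be estimated from the same information, and how well. There are three obstacles. (I) The mean of a nonlinear loss depends on all the moments of $U$, so even identification is in doubt. (II) A claim of optimality must cover estimators that learn the error law from the joint distribution of the data. (III) Independence of $U$ and $X$ places infinitely many restrictions on that distribution, and these might restore the parametric rate.

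For problem (I), we transform the response instead of correcting the loss. If the conditional mean of $g(Y)$ is close to $\beta^{\mathrm T}X$, the linear correction applies to $g(Y)$. For problem (II), we prove that this device is minimax optimal for every response family. The proof converts the absence of a good transformation into error distributions that conceal $\beta$. For problem (III), we show that in the Poisson model independence improves the rate, but does not make it polynomial. The reason is that a Poisson response is unchanged when $2\pi i$ is added to its linear predictor.

For a Poisson regression with fixed $p\ge k\ge 2$, fixed exposure, and $|\beta^{\mathrm T}X|\le A$, the results are as follows. The first row is classical.

| Knowledge about $U$ | Minimax rate |
|---|---|
| Independent of $X$ and $N(0,\Omega)$ | $n^{-1/2}$ |
| Independent of $X$, sub-Gaussian, mean zero, covariance $\Omega$ | $n^{-\Theta(1/\log\log\log n)}$ |
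| Mean zero given $X$, covariance $\Omega$ | $n^{-\{\log\coth(A/2)+o(1)\}/\log\log n}$ |

Counts of logarithmic size remove these losses, also when $p\gg n$.

Section 3 defines the estimator. Section 4 gives the minimax theory, and Section 5 analyzes the algorithm. The main text explains the arguments, and the Supplementary Material below contains the proofs.

## 2. Related Works

High dimensional linear regression with known error covariance is well understood (Loh and Wainwright (2012); Datta and Zou (2017)), and minimax lower bounds are given by Belloni, Rosenbaum and Tsybakov (2017). In nonlinear models, the conditional and corrected scores use a specified error law (Stefanski and Carroll (1987); Stefanski (1989); Nakamura (1990)). So do the deconvolution estimators of Butucea and Taupin (2008) and the high dimensional Poisson procedures of Jiang and Ma (2022) and Jiang et al. (2023). Huang and Wang (2001) avoid this assumption in logistic regression by using replicates or instruments.

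Corrections based on finitely many error moments are approximate. Evdokimov and Zeleneev (2023) let the error variance shrink, and Woolsey and Huang (2025) use up to four moments to reduce the bias in Poisson and other models. Schennach and Hu (2013) identify a scalar regression with an additive independent disturbance without side information. A recent preprint (arXiv:2612.32361) uses Poisson mixtures to estimate a regression involving latent log rates consistently, without a rate. We know of no earlier minimax theory for nonlinear regression with a fixed, known error covariance and an otherwise unknown error law.

Several of our tools are borrowed. The duality between lower bounds and bias–variance compromises for linear functionals is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Lemma 1 is a version of it. The transformation (4.2) is from Grassberger (2003), and our use of polynomial approximation follows work on entropy estimation (Jiao et al. (2015); Wu and Yang (2016)). The algorithm combines hard thresholding (Jain, Tewari and Kar (2014)) with robust gradients (Liu, Li and Caramanis (2019)). Imaginary perturbations of covariates appear in Stefanski (1989), and the periodicity we exploit also underlies the lognormal moment example of Stieltjes (1894). The new steps are the equivalence between the regression problem and the scalar problem, and both bounds for independent errors.

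## 3. Model and Estimator

Let $\{P_t:t\in\mathbb R\}$ be a known dominated family of distributions, with expectations $E_t$. We observe $n$ independent copies of $(W,Y)$, where
$$W=X+U\in\mathbb R^p,\qquad Y\mid X,U\sim P_\eta,\qquad \eta=\beta^{\mathrm T}X .$$
The laws of $X$ and $U$ are unspecified. We assume $E(U\mid X)=0$ and know $\Omega=E(UU^{\mathrm T})$. The vector $\beta$ has at most $k$ nonzero entries. Write
$$\Sigma=E(XX^{\mathrm T}),\qquad \delta=\{k\log(ep/k)/n\}^{1/2},\qquad L=\log(1/\delta^2).$$

For a transformation $g$, define $\psi(b)=W\{W^{\mathrm T}b-g(Y)\}-\Omega b$. Then
$$E\psi(b)=\Sigma(b-\beta)-E\{X(E_\eta g-\eta)\}. \tag{3.1}$$
Thus $\psi$ is nearly unbiased at $\beta$ whenever $g(Y)$ is nearly unbiased for $\eta$, whatever the error law. Algorithm 1 solves the corresponding equation. The constant $K$ is defined in Section 4.1.

**Algorithm 1.** *Inputs:* the data, $\Omega$, $g$, $k$, and $K$.

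Set $k_1=\min\{p,\lceil(1+K^8)k\rceil\}$, $T=\lceil K^8L\rceil$, $\nu=\lceil\log(ep/k)\rceil+1$, and $b^0=0$. Form disjoint batches of sizes $\lfloor n/\{2(T-j+1)^2\}\rfloor$, for $j=1,\dots,T$. For each $j$ in turn:

1. Divide batch $j$ into $2\nu-1$ equal groups, discarding any remainder. Let $\widehat\psi_j$ be the coordinatewise median of the group means of $\psi(b^{j-1})$.
2. Obtain $b^j$ from $b^{j-1}-K^{-2}\widehat\psi_j$ by keeping the $k_1$ entries of largest magnitude and setting the others to zero.

*Output:* $\widehat\beta_g=b^T$.

## 4. Statistical Properties

### 4.1. Definition and regularity conditions

In the following conditions, $u$ ranges over unit vectors.

- **(C1)** $E(U\mid X)=0$ and $E(UU^{\mathrm T})=\Omega$.
- **(C2)** $\|\beta\|_0\le k$ and $\Sigma\succeq K^{-2}I$.
- **(C3)** $E(u^{\mathrm T}X)^4\le K^4$ and $E(u^{\mathrm T}U)^4\le K^4$.
- **(C4)** $|\eta|\le A$ almost surely.
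- **(C5)** $U$ is independent of $X$, and both $E\exp\{(u^{\mathrm T}X)^2/K^2\}$ and $E\exp\{(u^{\mathrm T}U)^2/K^2\}$ are at most $3/2$.

Conditions (C1)–(C3) allow skewed and heavy tailed errors whose law depends on $X$. Conditions (C2) and (C4) imply $\|\beta\|\le AK$, where $\|\cdot\|$ is the $l_2$ norm.

Let $\mathcal R=\inf_{\widehat\beta}\sup E\|\widehat\beta-\beta\|$, with the supremum over all distributions satisfying (C1)–(C4). Define $\mathcal R_\perp$ in the same way under (C1)–(C5).

For lower bounds, we assume $2\le k\le p$, $\sigma^2I\preceq\Omega\preceq\sigma^{-2}I$ for a fixed $\sigma\in(0,1]$, and $K\ge K_0(A,\sigma)$ for a sufficiently large $K_0$. Upper bounds need none of these restrictions, so they allow an intercept and error-free features. Positive constants $c$ and $C$ depend only on $A$, $K$, and $\sigma$, unless stated otherwise. They do not depend on the response family.

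**Definition 1.** The linearization modulus of the family is
$$\omega(\delta)=\inf_g\Big\{\sup_{|t|\le A}|E_tg-t|+\delta\sup_{|t|\le A}(E_tg^2)^{1/2}\Big\}. \tag{4.1}$$

This convex problem involves neither the features nor the errors. For $\delta\le1$, we have $A\delta\le\omega(\delta)\le A$.

### 4.2. The minimax rate for a general response

If no transformation works well, there is a random sign that is correlated with $\eta$ but can hardly be predicted from $Y$.

**Lemma 1.** *For $\delta,\theta\in(0,1]$, there are random variables $\eta\in[-A,A]$, $S\in\{-1,1\}$, and $Y$, with $Y\mid\eta,S\sim P_\eta$, such that*
$$E\eta^2\ge A^2/2,\qquad E(S\eta)=\theta\omega(\delta)/8,\qquad E\{E(S\mid Y)^2\}\le2\theta^2\delta^2 .$$

We place this sign in an unknown sparse direction of $X$. We then choose errors that make the density of the relevant coordinates of $W$ affine in $X$. The direction can then be detected only through $E(S\mid Y)$, although it changes $\beta$ by an amount of order $\omega(\delta)$.

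**Theorem 1.** *For every response family and every $\delta\le c$,*
$$c\,\omega(\delta)\le\mathcal R\le C\omega(\delta).$$
*Algorithm 1 attains the upper bound with any $g$ that attains (4.1) within a factor of two.*

**Corollary 1.** *Fix the family and let $\delta\to0$.*

*(a) $\mathcal R\to0$ if and only if $t\mapsto t$ is a uniform limit on $[-A,A]$ of functions $t\mapsto E_tg$ with $g$ bounded. Otherwise $\mathcal R$ is bounded away from zero.*

*(b) $\mathcal R=O(\delta)$ if and only if some $g$ satisfies $E_tg=t$ on $[-A,A]$ and $\sup_{|t|\le A}E_tg^2<\infty$.*

A log-linear gamma model with known shape satisfies (b). For a binary response, $E_tg$ is affine in $P_t(Y=1)$, so consistency requires a linear probability model. This excludes the logistic and probit links. The Poisson model lies between these cases.

### 4.3. Poisson regression

From now on in Section 4, $P_t$ is Poisson with mean $Ne^t$, where the known exposure $N\ge1$ may depend on $n$. With $\gamma$ denoting Euler's constant, let
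$$g_*(y)=2\sum_{1\le j\le y,\ j\text{ odd}}j^{-1}-\gamma-\log(2N). \tag{4.2}$$

**Theorem 2.** *(a) Fix $N$ and $b_0$. There are transformations $g_\delta$ such that $E\|\widehat\beta_{g_\delta}-\beta\|\to0$ as $\delta\to0$, uniformly under (C1)–(C3) and $\|\beta\|\le b_0$.*

*(b) Assume (C1)–(C3), $\delta\le c$, and $Ne^\eta\ge L/4$ almost surely. Then*
$$E\|\widehat\beta_{g_*}-\beta\|\le C(1+\|\beta\|)\,\delta .$$

*(c) If $L/N\to\infty$, then*
$$\mathcal R=\exp\Big[-\{\log\coth(A/2)+o(1)\}\frac{L}{\log(L/N)}\Big].$$

Parts (a) and (b) do not require a bounded linear predictor. Part (a) needs only $k\log(ep/k)=o(n)$, whereas the bound of Jiang and Ma (2022) vanishes when $k^2\log p=o(n)$ and assumes normal errors. The threshold in (b) is modest: if $n=10^4k\log(ep/k)$, mean counts of $2.31$ suffice. The bound is also linear in $\|\beta\|$, so the factor $\exp(\beta^{\mathrm T}\Omega\beta)$ in the variance of the corrected score does not appear.

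### 4.4. Errors independent of the features

Let $\Psi(s,z)=E\exp(s\eta+z^{\mathrm T}W)$. Factorial moments of $Y$ estimate $\Psi(m,z)$ accurately for integers $m$ up to order $L/\log(L/N)$. Under independence, moving $z$ along $\beta$ acts like changing $s$. This gives information between the integers, which can be extrapolated to higher moments. Put
$$J=\lceil4\log(L/N)\rceil,\qquad d=\lfloor L/J\rfloor,\qquad \mathcal Z=\{z:\|z\|_0\le2k,\ \|z\|\le1+AKJ\}.$$

**Lemma 2.** *Let $L/N\ge C$. Suppose two distributions satisfy (C1)–(C5), with coefficients $\beta,\widetilde\beta$ and transforms $\Psi,\widetilde\Psi$. If*
$$|\Psi(m,z)-\widetilde\Psi(m,z)|\le e^{-L/4}\qquad(m=0,\dots,d;\ z\in\mathcal Z),$$
*then $\|\beta-\widetilde\beta\|\le\exp(-cL/\log J)$.*

This gain is the most that independence offers. Formally, an imaginary displacement $a$ with $\beta^{\mathrm T}a\in2\pi i\mathbb Z$ can be moved from $X$ to $U$ without changing the law of $(W,Y)$. A signed combination of such displacements changes the covariance of $U$. We use interpolation to reproduce this operation, to high accuracy, with probability distributions on real vectors.

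**Theorem 3.** *Let $H=\log\log(e^e+L/N)$. For all $N\ge1$ and $\delta\le c$,*
$$\max\{c\delta,\ e^{-CL/H}\}\le\mathcal R_\perp\le e^{-cL/H}.$$
*For every fixed $m_0\ge2$, the lower bound still holds if $U$ is known to be symmetric and to have the same moments as $N(0,\Omega)$ up to order $m_0$. The constants then also depend on $m_0$.*

Theorems 2 and 3 give a threshold for the counts. If $N\ge e^AL/4$, both $\mathcal R$ and $\mathcal R_\perp$ are of order $\delta$. If $N=o(L)$, both are $\delta^{o(1)}$. For such counts, no correction based on a fixed number of error moments attains a polynomial rate uniformly.

## 5. Algorithmic Convergence

The population equation (3.1) is linear in $b$, so each iteration contracts the error from any starting point. The batches grow along the iterations, which avoids a logarithmic loss from sample splitting. Define
$$B_g=\{E(E_\eta g-\eta)^2\}^{1/2},\qquad V_g=\{E(E_\eta g^2)^2\}^{1/4}.$$

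**Theorem 4.** *Assume (C1)–(C3). There are $c$ and $C$, depending only on $K$, such that for every response family, every $g$ with $V_g<\infty$, and every $\delta\le c$,*
$$E\|\widehat\beta_g-\beta\|\le C(B_g+\delta V_g).$$

The algorithm uses $O(np)$ arithmetic operations and at most $n$ evaluations of $g$. It needs no bound on the $l_1$ or $l_2$ norm of $\beta$.

**Remark 1.** The proof uses only the mean and the coordinate variances of $\psi$. Hence $\Omega$ may be replaced by a matrix $\widehat\Omega_i$ computed from repeated readings of unit $i$. It suffices that the triples $(W_i,Y_i,\widehat\Omega_i)$ be independent and identically distributed, with $E\widehat\Omega_i=\Omega$ and $E(e_l^{\mathrm T}\widehat\Omega_iu)^2\le K^4$ for all coordinate vectors $e_l$ and unit vectors $u$. Our lower bounds concern data without such readings.

## 6. Conclusion

When only the error covariance is known, the difficulty of a regression is determined by how well one response estimates its own linear predictor. For Poisson data, the normal error assumption can be dropped at no cost in rate when the counts are logarithmically large. For smaller counts, dropping it preserves consistency but loses every polynomial rate.

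The results have limits. They use the response distribution, and not only its mean. The constants in the exponents of Theorem 3 do not match, and the estimator used for its upper bound is not computationally efficient. We have not studied finite sample performance numerically.

## Supplementary Material

Auxiliary notation is local to each section.

### S.1. Proof of Theorem 4

Let $\kappa=K^{-4}$. Since $K^{-2}I\preceq\Sigma\preceq K^2I$, we have $\|I-K^{-2}\Sigma\|\le1-\kappa$. Let $\|x\|_\circ$ be the largest $l_2$ norm of at most $2k_1$ coordinates of $x$.

*Thresholding.* Let $\mathcal S$ be the support of $\beta$, and let $\mathcal T$ index the $k_1$ retained entries of a vector $z$. Then
$$z_{\mathcal T}-\beta=(z-\beta)_{\mathcal T\cup\mathcal S}-z_{\mathcal S\setminus\mathcal T}.$$
If $k_1=p$, the last term vanishes. Otherwise, comparing discarded and retained entries gives
$$\|z_{\mathcal S\setminus\mathcal T}\|^2\le\frac{k}{k_1-k}\|z_{\mathcal T\setminus\mathcal S}\|^2\le\kappa^2\|z-\beta\|_\circ^2 .$$
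In both cases, $\|z_{\mathcal T}-\beta\|\le(1+\kappa)\|z-\beta\|_\circ$.

*Medians.* Let $M$ be the median of $2\nu-1$ independent variables with second moments at most $\tau^2$. A union bound gives $\Pr(|M|>x\tau)\le(2/x)^{2\nu}$, so $E|M|^\nu\le2(2\tau)^\nu$. If each coordinate of $\zeta\in\mathbb R^p$ is such a median, Hölder's inequality gives
$$E\|\zeta\|_\circ\le(2k_1)^{1/2-1/\nu}(2p)^{1/\nu}\,2\tau\le C\sqrt k\,\tau .$$

By (C3), conditioning on $(X,U)$, and the Cauchy–Schwarz inequality, each coordinate of $\psi(b)$ has variance at most $C(\|b\|+V_g)^2$. For small $\delta$, each group in batch $j$ has at least $cn/\{(T-j+1)^2\log(ep/k)\}$ members. The batch is independent of $b^{j-1}$. Hence, given $b^{j-1}=b$,
$$E\|\widehat\psi_j-E\psi(b)\|_\circ\le C(T-j+1)\delta(\|b\|+V_g).$$

*Recursion.* The last term in (3.1) has norm at most $KB_g$. Thus $a_j=E\|b^j-\beta\|$ satisfies
$$a_j\le(1-\kappa^2)a_{j-1}+CB_g+C(T-j+1)\delta(a_{j-1}+\|\beta\|+V_g).$$
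For small $\delta$, we have $CT\delta\le\kappa^2/2$. Also, $(1-\kappa^2/2)^T\le\delta$. Summing the recursion gives $a_T\le CB_g+C\delta(\|\beta\|+V_g)$. Finally, $\|\beta\|\le K(E\eta^2)^{1/2}\le K(B_g+V_g)$. ∎

### S.2. Two standard tools

Let $\mathcal V$ be the set of $(k-1)$-sparse unit vectors orthogonal to $e_1$.

**Lemma S.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $b$ and $\epsilon>0$. Suppose that, for each $v\in\mathcal V$, a class contains a distribution with coefficient $b+\epsilon v$ and observed law $Q_v$. If $\mathrm{KL}(Q_v,Q)\le c_0\delta^2$ for one common law $Q$, then the minimax risk over the class is at least $c_0\epsilon$.*

*Proof.* The Varshamov–Gilbert bounds (Massart (2007), Lemmas 4.7 and 4.10) give $M\ge2$ points of $\mathcal V$ at mutual distances at least $c$, with $\log M\ge ck\log(ep/k)$ and $c$ absolute. For small $c_0$, the mutual information between a uniformly chosen point and the sample is at most $nc_0\delta^2\le0.4\log M$. By Fano's inequality, identifying the point with probability at least $0.9$ requires information at least $0.9\log M-0.33>0.4\log M$. Rounding an estimator to the nearest candidate proves the claim. ∎

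Next, let $\Lambda_0,\dots,\Lambda_r$ be the Lagrange basis for $r+1$ equally spaced nodes spanning an interval of length $a$. If $z\in\mathbb C$ is within distance $\rho$ of every node, then
$$\sum_{l=0}^r|\Lambda_l(z)|\le\Big(\frac{\rho r}{a}\Big)^r\sum_{l=0}^r\frac1{l!(r-l)!}\le\Big(\frac{2e\rho}{a}\Big)^r. \tag{S.1}$$

### S.3. Proofs of Lemma 1, Theorem 1, and Corollary 1

*Proof of Lemma 1.* Put $w=\omega(\delta)/4$. We claim that there is a finite set $\mathcal T\subset[-A,A]$ such that no bounded $g$ satisfies
$$|E_tg-t|\le w\quad\text{and}\quad E_tg^2\le w^2/\delta^2\qquad\text{for all }t\in\mathcal T .$$
Suppose otherwise. Truncating such a $g$ at $\pm w/\delta^2$ changes $E_tg$ by at most $w$. Therefore the sets
$$\mathcal G_t=\{g:|g|\le w/\delta^2,\ |E_tg-t|\le2w,\ E_tg^2\le w^2/\delta^2\},\qquad |t|\le A,$$
have the finite intersection property. For a dominating probability measure $\mu$, they are convex, closed, and bounded in $L^2(\mu)$, and hence weakly compact. A common element gives $\omega(\delta)\le3w$, a contradiction.

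It follows that every bounded $g$ satisfies
$$\max_{t\in\mathcal T,\ s=\pm1}\{s(t-E_tg)+\delta^2E_tg^2/w\}\ge w .$$
The expression in braces is convex in $g$. Apply the minimax theorem (Fan (1953)) to the simplex of laws on $\mathcal T\times\{-1,1\}$. It gives a law of $(\eta,S)$ such that
$$E(S\eta)-E\{Sg(Y)\}+\delta^2Eg(Y)^2/w\ge w$$
for all bounded $g$. Write $\epsilon_0=E(S\eta)$ and $\rho^2=E\{E(S\mid Y)^2\}$. The choice $g=wE(S\mid Y)/(2\delta^2)$ yields $\epsilon_0-w\rho^2/(4\delta^2)\ge w$. Thus $\epsilon_0\ge w$ and $\rho^2\le4\delta^2\epsilon_0/w$.

Multiply $S$ by an independent sign with mean $\theta w/\epsilon_0$. Now $E(S\eta)=\theta w$ and $\rho^2\le4\theta^2\delta^2$. Finally, with probability $1/2$, replace $(\eta,S)$ by $A$ and a fair sign. This halves $E(S\eta)$ and ensures $E\eta^2\ge A^2/2$. Conditioning also on whether the replacement occurred, Jensen's inequality gives $\rho^2\le2\theta^2\delta^2$. ∎

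*Proof of Theorem 1.* The upper bound follows from Theorem 4 and (C4).

For the lower bound, it suffices to construct errors with covariance $\sigma^2I$. Adding independent $N(0,\Omega-\sigma^2I)$ noise then gives covariance $\Omega$ and does not increase divergences.

Take $(\eta,S)$ from Lemma 1 with $\theta^2=c_0$. Put $\epsilon=E(S\eta)\le A/8$ and $\xi=\eta-\epsilon S$. Then $E(\xi S)=0$, $E\xi^2\ge A^2/4$, and $|\xi|\le2A$. Let $a=\sigma/(6A+3)$. For $v\in\mathcal V$, let $Z,Z'$ be standard normal vectors in $\{e_1,v\}^\perp$, independent of each other and of $(\eta,S)$. Set
$$X=a(\xi e_1+Sv+Z),\qquad\beta_v=(e_1+\epsilon v)/a .$$
Then $\beta_v^{\mathrm T}X=\eta$ and $\Sigma=a^2\operatorname{diag}(E\xi^2,1,\dots,1)$.

Let $s_1^2=\sigma^2+a^2E\xi^2$, $s_2^2=\sigma^2+a^2$, and $\gamma_j=a\sqrt{\pi/2}/s_j$. Given $X$, let $(e_1^{\mathrm T}W,v^{\mathrm T}W)$ have density
$$1+\gamma_1\xi\operatorname{sgn}(w_1)+\gamma_2S\operatorname{sgn}(w_2)$$
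with respect to $N(0,s_1^2)\otimes N(0,s_2^2)$. This is a density, because $\gamma_1|\xi|+\gamma_2\le1/2$. Let the remaining component of $W$ be $aZ+\sigma Z'$, and draw $Y$ from $P_\eta$ independently of $W$ given $X$.

Direct integration gives $E(W\mid X)=X$ and $E(WW^{\mathrm T})=\Sigma+\sigma^2I$. Hence $U=W-X$ satisfies (C1) with covariance $\sigma^2I$. Both $X$ and $U$ are sub-Gaussian, and (C2)–(C4) hold for $K\ge K_0$.

Neither the law of $Y$ nor $N(0,\Sigma+\sigma^2I)$ depends on $v$. With respect to their product, $Q_v$ has density
$$1+\gamma_1E(\xi\mid Y=y)\operatorname{sgn}(e_1^{\mathrm T}w)+\gamma_2E(S\mid Y=y)\operatorname{sgn}(v^{\mathrm T}w).$$
Define $Q$ by deleting the last term. Its density is at least $1/2$, so
$$\mathrm{KL}(Q_v,Q)\le\chi^2(Q_v,Q)\le2\gamma_2^2E\{E(S\mid Y)^2\}\le c_0\delta^2 .$$
Lemma S.1 gives $\mathcal R\ge c_0\epsilon/a\ge c\,\omega(\delta)$. ∎

*Proof of Corollary 1.* The function $\omega$ is nondecreasing. Its limit at zero is the infimum of $\sup_t|E_tg-t|$ over $g$ with $\sup_tE_tg^2<\infty$. By truncation, we may restrict this infimum to bounded $g$. This proves (a).

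Sufficiency in (b) is immediate. Conversely, $\omega(\delta)=O(\delta)$ gives a sequence $g_j$ with uniformly bounded second moments and uniformly vanishing bias. By the Halmos–Savage lemma, a countable mixture $\mu$ of $\{P_t:|t|\le A\}$ dominates this family. The sequence is bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge $\mu$-almost everywhere to some $g$. Fatou's lemma bounds $E_tg^2$ uniformly, and uniform integrability gives $E_tg=t$. ∎

### S.4. Proof of Theorem 2

*(a)* The functions $e^{-\lambda}\lambda^y$, for $y=0,1,\dots$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Laplace transform has a zero Taylor series at one, so the measure is zero.

For $M>0$, choose a continuous, compactly supported $h$ with $h(t)=t$ on $[-M,M]$ and $|h(t)-t|\le|t|$ everywhere. Applying density with $\lambda=Ne^t$ gives a finitely supported $g$ with $\sup_t|E_tg-h(t)|\le1/M$. Since $E\eta^4\le K^4b_0^4$, we have $B_g\le(1+K^2b_0^2)/M$. Also, $V_g\le\max|g|$. Apply Theorem 4, letting $M\to\infty$ sufficiently slowly.

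*(b)* The first term in (4.2) equals $\int_0^2\{1-(1-u)^y\}u^{-1}du$. Hence, with $\lambda=Ne^t$,
$$E_tg_*=\int_0^2\frac{1-e^{-\lambda u}}u\,du-\gamma-\log(2N)=t+\int_{2\lambda}^\infty\frac{e^{-x}}x\,dx .$$
The last integral is at most $\delta$ when $\lambda\ge L/4$ and $L\ge2$. The Poisson Poincaré inequality gives
$$\operatorname{var}_t(g_*)\le\lambda E_t\{g_*(Y+1)-g_*(Y)\}^2\le4\lambda E_t(Y+1)^{-1}\le4 .$$
Thus $B_{g_*}\le\delta$ and $V_{g_*}\le C(1+\|\beta\|)$. Apply Theorem 4.

*(c)* Let $\varrho=\tanh(A/2)$ and $\mathcal I=[e^{-A},e^A]$. For $x=\cosh A+\sinh A\cos\varphi$, we have $x=\cosh^2(A/2)|1+\varrho e^{i\varphi}|^2$. This gives the Chebyshev expansion
$$\log x=2\log\cosh(A/2)-2\sum_{j\ge1}(-\varrho)^j\cos(j\varphi)/j .$$
Let $p_r$ be its partial sum of degree $r\ge1$. Then
$$\sup_{\mathcal I}|p_r-\log|\le C\varrho^r,\qquad\text{and the coefficients of }p_r\text{ have absolute sum at most }C^r. \tag{S.2}$$
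The series converges uniformly on a complex neighborhood of $\mathcal I$. Cauchy's estimate therefore gives $|p_r^{(j)}|\le C^{j+1}j!$ on $\mathcal I$. Integrating against $\cos\{(r+1)\varphi\}$ shows that every polynomial of degree at most $r$ differs from $\log x$ by at least $\varrho^{r+1}/(r+1)$ somewhere on $\mathcal I$.

Write $f(x)=E_{\log x}g$. If $E_0g^2<\infty$, then $f$ is entire. Parseval's identity for the Charlier polynomials states that
$$E_{\log x}g^2=\sum_{j\ge0}(x/N)^jf^{(j)}(x)^2/j! \tag{S.3}$$
whenever the left side is finite.

For the upper bound, replace each $x^m$ in $p_r$ by $N^{-m}(y)_m$, where $(y)_m=y(y-1)\cdots(y-m+1)$. The resulting $g$ has $f=p_r$. By (S.3), $E_tg^2\le C\sum_{j\le r}(Cr/N)^j$ for $|t|\le A$. Therefore
$$\omega(\delta)\le C\varrho^r+C\delta(1+Cr/N)^{r/2}. \tag{S.4}$$
Take $r=\lfloor\theta L/\log(L/N)\rfloor$ with a fixed $\theta<1$. For large $L/N$, the second term is at most $Ce^{-(1-\theta)L/2}$. This is negligible compared with $\varrho^r$, because $r=o(L)$.

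For the lower bound, take any $g$ with $E_0g^2<\infty$. By (S.3) and the Cauchy–Schwarz inequality, $f$ differs on $\mathcal I$ from its Taylor polynomial of degree $r$ at one by at most
$$(E_0g^2)^{1/2}\Big\{\sum_{j>r}\frac{(Ne^{2A})^j}{j!}\Big\}^{1/2}\le(E_0g^2)^{1/2}\Big(\frac{Ne^{2A+1}}r\Big)^{r/2},$$
provided that $r\ge Ne^{2A}$. Take $r=\lceil\theta L/\log(L/N)\rceil$ with a fixed $\theta>1$. For large $L/N$, the proviso holds and the last factor is at most $\delta$. Thus $\omega(\delta)\ge\varrho^{r+1}/(r+1)$. Let $\theta\to1$ in both bounds and apply Theorem 1. ∎

### S.5. Proof of the lower bound in Theorem 3

As in Section S.3, we may take $\Omega=\sigma^2I$. Adding independent normal noise preserves symmetry and the matching of moments. Let $\phi_\Gamma$ denote the $N(0,\Gamma)$ density, continued analytically to complex arguments. Let $\phi$ be the standard normal density on the line.

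For $v\in\mathcal V$ and small $\epsilon>0$, put
$$\beta_v=e_1+\epsilon v,\qquad\bar v=v-\epsilon e_1,\qquad X=\eta e_1+Z\bar v+Z_\perp .$$
Here $Z_\perp$ is standard normal in $\{e_1,v\}^\perp$ and independent of the scalar pair $(\eta,Z)$. Then $\beta_v^{\mathrm T}X=\eta$. Define $\Gamma=\sigma^2I+\epsilon(e_1\bar v^{\mathrm T}+\bar ve_1^{\mathrm T})$. The matrix
$$D=\Gamma+\bar v\bar v^{\mathrm T}+\operatorname{cov}(Z_\perp)=\operatorname{diag}(\sigma^2-\epsilon^2,1+\sigma^2,\dots,1+\sigma^2)$$
does not depend on $v$.

First let $\eta$ be uniform on $[-A,A]$, $Z\sim N(0,1)$, and $U\sim N(0,\sigma^2I)$, all independent. Given $\eta$, the divergence of the law of $W$ from $N(\eta e_1,D)$ is at most $C\epsilon^2$. Lemma S.1 with $\epsilon=c\delta$ gives $\mathcal R_\perp\ge c\delta$. This proves the whole lower bound when $L/N$ is bounded.

Now assume that $L/N$ exceeds a large constant. Set
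$$h=\tfrac12\log(L/N),\qquad M=\lceil\log h\rceil,\qquad r=\lceil6L/\log h\rceil,\qquad\epsilon=e^{-C_1r},$$
where $C_1$ is a large constant. Note that $M\le r$.

*Step 1: the error law.* Choose an odd real trigonometric polynomial $\vartheta$ with $\vartheta(x)=x+O(|x|^{m_0+1})$. A Taylor polynomial of arcsine, evaluated at $\sin x$, has this property. For $z\in\mathbb R^p$, define
$$f(z)=-\sum_{j=1}^{m_0}\frac1{j!}\Big\{-\frac{\epsilon}{2\pi}\vartheta(2\pi z_1)\vartheta(\bar v^{\mathrm T}z)\Big\}^j .$$
Then $f(0)=0$ and $1-f(z)=\exp(-\epsilon z_1\bar v^{\mathrm T}z)+O(\|z\|^{m_0+1})$ near zero.

For $\alpha\in\mathbb Z^2$, put $a_\alpha=2\pi i\alpha_1e_1+i\alpha_2\bar v$. For $j\ge0$, expand
$$f(z)^j=\sum_\alpha f_{j,\alpha}\exp(a_\alpha^{\mathrm T}z).$$
The coefficients are real and even in $\alpha$. They vanish for $\|\alpha\|>Cj$, and $\sum_\alpha|f_{j,\alpha}|\le(C\epsilon)^j$.

Let $U$ be independent of $X$, with density
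$$\phi_\Gamma(u)-\sum_\alpha f_{1,\alpha}\phi_\Gamma(u-a_\alpha).$$
This function is real and symmetric, and it integrates to one. For imaginary $a$, we have $|\phi_\Gamma(u-a)|\le e^{C\|a\|^2}\phi_\Gamma(u)$. The function therefore lies between $\phi_\Gamma/2$ and $3\phi_\Gamma/2$. Its moment generating function is
$$e^{z^{\mathrm T}\Gamma z/2}\{1-f(z)\}=e^{\sigma^2\|z\|^2/2}+O(\|z\|^{m_0+1}).$$
Thus $U$ has the required moments, including covariance exactly $\sigma^2I$.

*Step 2: the feature law.* Let $\Lambda_l$ be the Lagrange basis for the nodes $t_l=Al/r$, where $0\le l\le r$. Give $(\eta,Z)$ the density whose value at $(t_l,x)$ is
$$\frac1{r+1}\sum_{l'=0}^r\sum_{j=0}^{M-1}\sum_\alpha f_{j,\alpha}\,\Lambda_l(t_{l'}+2\pi i\alpha_1)\,\phi(x-i\alpha_2).$$
Pairing $\alpha$ with $-\alpha$ shows that this is real. Its total mass is one, because $\sum_l\Lambda_l=1$ and $\sum_\alpha f_{j,\alpha}=0$ for $j\ge1$.

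The term $j=0$ equals $\phi(x)/(r+1)$. By (S.1), the other terms have total absolute value at most
$$\phi(x)\sum_{j=1}^{M-1}(C\epsilon)^j(Cj)^re^{Cj^2}\le\phi(x)\sum_{j\ge1}(\epsilon e^{Cr})^j\le\frac{\phi(x)}{2(r+1)}$$
when $C_1$ is large. Hence the density lies between $1/2$ and $3/2$ times that of a uniform node and an independent standard normal variable. Conditions (C1)–(C5) follow for $K\ge K_0$.

*Step 3: the observed law.* For complex $t$ and $a$, define a function of $(y,w)$ by
$$F(t,a)=\frac{e^{-Ne^t}(Ne^t)^y}{y!}\,\phi_D(w-te_1-a).$$
The normal convolution formula extends analytically to complex means. The observed density is therefore
$$q_v=\frac1{r+1}\sum_{l'=0}^r\sum_{j<M}\sum_{\alpha,\alpha'}f_{j,\alpha}(f_{0,\alpha'}-f_{1,\alpha'})\Big[\sum_{l=0}^r\Lambda_l(t_{l'}+2\pi i\alpha_1)F(t_l,i\alpha_2\bar v+a_{\alpha'})\Big].$$
The bracket is an interpolation approximation to
$$F(t_{l'}+2\pi i\alpha_1,\ i\alpha_2\bar v+a_{\alpha'})=F(t_{l'},a_{\alpha+\alpha'}). \tag{S.5}$$
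The equality uses the periodicity of $e^t$. Since $(1-f)\sum_{j<M}f^j=1-f^M$, replacing each bracket by (S.5) turns $q_v$ into
$$q-\frac1{r+1}\sum_{l'}\sum_\alpha f_{M,\alpha}F(t_{l'},a_\alpha),\qquad\text{where }q=\frac1{r+1}\sum_{l'}F(t_{l'},0). \tag{S.6}$$
The probability density $q$ does not depend on $v$.

*Step 4: the divergence.* Let $\|G\|_*^2=\sum_y\int|G|^2/F(0,0)\,dw$. With $^*$ denoting conjugate transpose, direct calculation gives
$$\|F(t,a)\|_*^2=\exp\{N|e^t-1|^2+(te_1+a)^*D^{-1}(te_1+a)\}.$$
Because $Ne^{2h}=L$, we have $\|F(t,a)\|_*\le e^L$ for $|t|\le h$ and $\|a\|\le CM$.

For an entire function $G$ and $|z|<h$, Hermite's formula is
$$G(z)-\sum_l\Lambda_l(z)G(t_l)=\frac1{2\pi i}\oint_{|\zeta|=h}\frac{G(\zeta)}{\zeta-z}\prod_{l=0}^r\frac{z-t_l}{\zeta-t_l}\,d\zeta .$$
Our evaluation points satisfy $|z|\le CM$. Each bracket thus differs from (S.5), in the norm $\|\cdot\|_*$, by at most
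$$2e^L(CM/h)^{r+1}\le2e^Lh^{-r/2}\le2e^{-2L}.$$
The coefficients multiplying the brackets have bounded absolute sum. The term subtracted from $q$ in (S.6) has norm at most $(C\epsilon)^Me^L\le e^{L-rM}\le e^{-5L}$. Since $q\ge F(0,0)/(r+1)$,
$$\chi^2(q_v,q)\le(r+1)\|q_v-q\|_*^2\le CLe^{-4L}\le c_0\delta^2 .$$
Lemma S.1 gives $\mathcal R_\perp\ge c_0e^{-C_1r}\ge e^{-CL/H}$. ∎

### S.6. Proofs of Lemma 2 and the upper bound in Theorem 3

*Proof of Lemma 2.* Restrict all vectors to the union of the two supports, and put $v=\beta-\widetilde\beta$. By taking $L/N$ large, we make $J$ large and $(d+J^2)/L$ small. We also have $J\le5\log L$, $dJ\ge L/2$, and $J\le d/2$.

For $s\ge0$, Conditions (C4) and (C5) give
$$e^{-As-C\|z\|}\le\Psi(s,z)\le Ce^{As+C\|z\|^2},\qquad|\partial_s^j\Psi|\le A^j\Psi .$$
For $j\ge1$, the $j$th derivative in $z$ along a unit vector is at most $(Cj)^je^{As+C\|z\|^2}$ in absolute value. The same bounds hold for $\widetilde\Psi$.

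*Step 1: from moments to coefficients.* We claim that there are $C_2$ and $c_2$ such that, for any integer $r\ge1$,
$$\max_{m=0,\dots,r}\ \sup_{\|z\|\le1}|\Psi(m,z)-\widetilde\Psi(m,z)|\le e^{-C_2r}\quad\Longrightarrow\quad\|v\|\le Ce^{-c_2r}. \tag{S.7}$$
Use central differences with step $e^{-C_2r/3}$ and the bound on third derivatives. They show that the gradient and Hessian in $z$ of $\Psi-\widetilde\Psi$ at $(m,0)$ have norm at most $Ce^{Ar-C_2r/3}$.

The Hessian at $m=0$ is $\Sigma-\widetilde\Sigma$, because $\Omega$ is common to both distributions. The gradient is $E(We^{m\eta})-\widetilde E(We^{m\eta})$. Approximating $\eta$ by $p_r(e^\eta)$ and using (S.2), we obtain
$$\|E(W\eta)-\widetilde E(W\eta)\|\le C\varrho^r+C^re^{-C_2r/3}.$$
Now $\Sigma v=E(W\eta)-\widetilde E(W\eta)+(\widetilde\Sigma-\Sigma)\widetilde\beta$. Condition (C2) proves (S.7) for large $C_2$.

Since $L/4\ge C_2d$, a first application gives $\|v\|\le Ce^{-c_2d}$. In particular, $J\|v\|\le1$.

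*Step 2: between the integers.* Fix $\|z\|\le1$ and define
$$\Delta(s,u)=\Psi(s+1,z)\widetilde\Psi(s,z+uv)-\Psi(s,z)\widetilde\Psi(s+1,z+uv).$$
Let $M_X$ and $M_U$ be moment generating functions. Independence gives $\Psi(s,z)=M_X(z+s\beta)M_U(z)$. Hence
$$\Psi(m+u,z)=\Psi(m,z+u\beta)\frac{M_U(z)}{M_U(z+u\beta)},\qquad\widetilde\Psi(m+u,z+uv)=\widetilde\Psi(m,z+u\beta)\frac{\widetilde M_U(z+uv)}{\widetilde M_U(z+u\beta)} .$$
The two ratios do not depend on $m$. For $0\le u\le J$, they are at most $C$, because the denominators are at least one by Jensen's inequality. Also, $z+u\beta\in\mathcal Z$. The hypothesis of the lemma therefore gives
$$|\Delta(m+u,u)|\le Ce^{Ad+CJ^2-L/4}\le e^{-L/5}\qquad(m=0,\dots,d-1;\ 0\le u\le J).$$

Fix a real $s\in[d/2,d-1]$. The last bound applies to $\Delta(s,u_j)$ at the nodes $u_j=s-\lfloor s\rfloor+j$, for $0\le j<J$. Interpolate in $u$ at these nodes and evaluate at $u=0$. By (S.1), the Lagrange remainder formula, and $\prod_ju_j\le J!$,
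$$|\Delta(s,0)|\le C^Je^{-L/5}+Ce^{2Ad}(CJ\|v\|)^J .$$
Step 1 gives $(CJ\|v\|)^J\le e^{-c_2dJ/2}\le e^{-c_2L/4}$. Thus, for some $c_3\in(0,1)$,
$$|\Delta(s,0)|\le e^{-c_3L}\qquad\text{for all }s\in[d/2,d-1].$$

*Step 3: extrapolation.* Choose a large integer $C_3\ge2e^2A$, and put
$$r=\Big\lfloor\frac{c_3L}{4C_3\log J}\Big\rfloor,\qquad R=C_3r .$$
For large $L/N$, we have $d\le r\le Jd$. On $[0,r]$, the $j$th derivative of $\Delta(\cdot,0)$ is bounded by $C(2A)^je^{2Ar}$. Interpolate at $R+1$ equally spaced points spanning $[d/2,d-1]$. For $0\le s\le r$, this gives
$$|\Delta(s,0)|\le(Cr/d)^Re^{-c_3L}+Ce^{2Ar}\frac{(2Ar)^{R+1}}{(R+1)!}\le Ce^{(2A-C_3)r}.$$
Here we used $(Cr/d)^R\le J^{2R}\le e^{c_3L/2}$ and $R\le c_3L/4$.

Finally,
$$\frac{\Psi(m+1,z)}{\widetilde\Psi(m+1,z)}-\frac{\Psi(m,z)}{\widetilde\Psi(m,z)}=\frac{\Delta(m,0)}{\widetilde\Psi(m,z)\widetilde\Psi(m+1,z)} .$$
The ratio at $m=0$ is within $Ce^{-L/4}\le Ce^{-R}$ of one. Summing over $m$ yields
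$$|\Psi(m,z)-\widetilde\Psi(m,z)|\le Cre^{(5A-C_3)r}\le e^{-C_2r}\qquad(m=0,\dots,r)$$
when $C_3$ is large. A second application of (S.7) proves the lemma. ∎

*Proof of the upper bound in Theorem 3.* If $L/N$ is bounded, use (S.4) with $r=\lfloor cL\rfloor$ and a small $c$. This gives $\mathcal R_\perp\le\mathcal R\le e^{-cL}$. We may therefore assume that $L/N$ is large.

The statistic $N^{-m}(Y)_me^{z^{\mathrm T}W}$ has mean $\Psi(m,z)$. By (S.3), a Poisson variable with mean $\lambda$ satisfies $E\{(Y)_m^2\}\le\lambda^m(\lambda+m)^m$. For $m\le d$ and $z\in\mathcal Z$, the second moment of the statistic is thus at most
$$\{e^A(e^A+d/N)\}^de^{CJ^2}\le(L/N)^de^{CJ^2}\le e^{0.3L}.$$

Choose an $e^{-L}$-net $\mathcal N\subset\mathcal Z$ with $\log\{(d+1)|\mathcal N|\}\le Cn\delta^2L$. Split the sample into $G=\lceil C'n\delta^2L\rceil$ equal groups, where $C'$ is large. For small $\delta$, we have $G\le n/2$. Estimate each $\Psi(m,z)$, for $m\le d$ and $z\in\mathcal N$, by the median of the group means. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability at least $1-e^{-L}$, all errors are at most
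$$Ce^{0.15L}\delta\sqrt L\le e^{-L/3}.$$

Fix a sequence of distributions satisfying (C1)–(C5) whose finite arrays $\{\Psi(m,z)\}$ are dense among all such arrays. Let $\widehat\beta$ be the coefficient of the first distribution whose array is within $2e^{-L/3}$ of the estimates in every entry. Set $\widehat\beta=0$ if there is none.

On the event above, such a distribution exists, and its transform is within $3e^{-L/3}$ of the true one on the net. On $\mathcal Z$, both transforms are Lipschitz in $z$ with constant at most $e^{L/2}$. They therefore differ by at most $3e^{-L/3}+2e^{-L/2}\le e^{-L/4}$, and Lemma 2 applies. Off this event, the loss is at most $2AK$. Since $\log J$ is of order $H$, the risk is at most $e^{-cL/H}$. ∎

## References

Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *J. R. Stat. Soc. B* **79**, 939–956.

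Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 393–421.

*Consistent regression involving random effects without retaining individual records* (2026). arXiv:2612.32361.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400–2426.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *J. Amer. Statist. Assoc.* **96**, 1469–1482.

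Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems* **27**.

Jiang, F. and Ma, Y. (2022). Poisson regression with error corrupted high dimensional features. *Statist. Sinica* **32**, 2023–2046.

Jiang, F., Zhou, Y., Liu, J. and Ma, Y. (2023). On high-dimensional Poisson models with measurement error: Hypothesis testing for nonlinear nonconvex optimization. *Ann. Statist.* **51**, 233–259.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* **61**, 2835–2885.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

Liu, L., Li, T. and Caramanis, C. (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

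Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637–1664.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer, Berlin.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika* **77**, 127–137.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108**, 177–186.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335–4358.

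Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* **74**, 703–716.

Stieltjes, T. J. (1894). Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* **8**, J1–J122.

Woolsey, N. W. and Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62**, 3702–3720.
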